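# On Extremal Channels and Sharp Contraction Bounds for $f$-Divergences with a Monotone Second Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ and $Q$ be distributions on a finite alphabet, with $Q$ fully supported. This paper asks how large their $f$-divergence can remain after a channel whose maximal correlation under $Q$ is limited. One explicit random-censoring channel is shown to be optimal for all $f$ with a non-decreasing second derivative, and its mirror image for all $f$ with a non-increasing second derivative. This gives the exact range of the contraction coefficient, given $Q$ and the maximal correlation, for Alpha divergences of every real order and for all $f$ whose second derivative is positive, non-decreasing and log-concave. When $f''$ is non-decreasing and $f''(1)>0$, the dependence on the smallest mass of $Q$ in a bound of Sason is removed, and the best constant is found. For the Alpha divergence of order $\alpha\ge2$, it equals $\alpha/2$. Applications to list-valued channels and hypothesis testing are given.

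## I. Introduction

The contraction coefficient of the $\chi^2$-divergence is a squared singular value, and it tensorizes. Other contraction coefficients are harder to compute, so they are often bounded in terms of it. Sason [1] obtained such a bound for a class of $f$-divergences of at least quadratic growth. Its constant depends on the smallest input probability, and it can grow without limit with the blocklength.

That bound uses the contraction of $\chi^2$ only for the pair $(P,Q)$ under consideration. A constraint on the maximal correlation says more, because it applies to all functions of the input at once. This suggests the following question, which does not appear to have been studied.

*Given $P$ and $Q$, which channel of a prescribed maximal correlation preserves the most $f$-divergence, and how much does it preserve?*

### A. Preliminaries and Related Works

All alphabets are finite, and logarithms are natural. Throughout, $Q$ is a distribution on $\mathcal X=\{1,\dots,n\}$, $n\ge2$, and $q:=\min_xQ(x)>0$. For a channel $W$, the pair $(X,Y)$ has the law $Q(x)W(y|x)$. For a distribution $P$ on $\mathcal X$, let
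$$\ell_x:=P(x)/Q(x),\qquad L:=\ell_X,\qquad V:=\mathbb E[L\,|\,Y].$$
For a convex $f\colon(0,\infty)\to\mathbb R$ with $f(1)=0$ and $f(0):=f(0^+)$, the input and output $f$-divergences are
$$D_f(P\|Q)=\mathbb E f(L),\qquad D_f(PW\|QW)=\mathbb Ef(V).$$

**Definition 1.** The contraction coefficient $\mu_f(Q,W)$ is the supremum of $D_f(PW\|QW)/D_f(P\|Q)$ over all $P$ with $0<D_f(P\|Q)<\infty$.

The coefficient $\mu_{\chi^2}(Q,W)$ is the squared maximal correlation of $X$ and $Y$. Equivalently, it is the least $\eta$ such that
$$\operatorname{Var}\bigl(\mathbb E[h(X)|Y]\bigr)\le\eta\operatorname{Var}\bigl(h(X)\bigr)\quad\text{for all }h\colon\mathcal X\to\mathbb R.\tag{1}$$
If $f$ is twice continuously differentiable and $f''(1)>0$, then $\mu_f\ge\mu_{\chi^2}$ (see [2], [3]). For $\eta\in(0,1]$, let $\mathcal W_\eta(Q)$ be the set of channels with $\mu_{\chi^2}(Q,W)\le\eta$.

**Definition 2.** The class $\mathcal F^\uparrow$ (respectively, $\mathcal F^\downarrow$) consists of the twice continuously differentiable convex functions on $(0,\infty)$ with $f(1)=0$ whose second derivative is non-decreasing (respectively, non-increasing).

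The Alpha divergence of order $\alpha\in\mathbb R$ is generated by the function $u_\alpha$ with $u_\alpha(1)=u_\alpha'(1)=0$ and $u_\alpha''(t)=t^{\alpha-2}$. This function lies in $\mathcal F^\downarrow$ for $\alpha\le2$, and in $\mathcal F^\uparrow$ for $\alpha\ge2$. Orders $1$ and $0$ give $D(P\|Q)$ and $D(Q\|P)$. The class $\mathcal F^\uparrow$ also contains the family introduced in [1, Theorem 5],
$$f_\nu(t):=(\nu+t)^2\log(\nu+t)-(\nu+1)^2\log(\nu+1),\qquad\nu\ge \mathrm e^{-3/2}.\tag{2}$$

**Proposition 1** ([1, Theorem 3]). Let $f$ be convex and differentiable at $1$, with $f(1)=0$ and $0<f(0)+f'(1)<\infty$. If $g(t):=(f(t)-f(0))/t$ is convex, then
$$\mu_f(Q,W)\le\frac{\mu_{\chi^2}(Q,W)}{f(0)+f'(1)}\ \sup_{0<t<1/q,\ t\ne1}\frac{f(t)-f'(1)(t-1)}{(t-1)^2}.\tag{3}$$

Every $f\in\mathcal F^\uparrow$ with $f''(1)>0$ meets these conditions, since $g(t)=\int_0^1f'(vt)\,dv$. If $f''$ is unbounded, the constant in (3) diverges as $q\to0$.

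Makur and Zheng [4] gave linear bounds for another class, including $\mu_{u_1}\le\mu_{\chi^2}/q$ (see also [5]). The log-Sobolev estimates in [6, Corollary A.4] and [7, Proposition 6] give
$$1-\mu_{u_1}\ge(1-\mu_{\chi^2})\,\frac{1-2q}{\log(1/q-1)}.\tag{4}$$
Recently, Vandenbroucque, Esposito and Gastpar [8] proved that Rényi contraction coefficients are non-decreasing in the order on $[1,\infty]$. Their theorem implies one of the inequalities below, as explained in Remark 1. Maximal correlation is used as a privacy constraint in [9], and divergence-maximizing channels under local differential privacy are studied in [10].

Several classical ideas enter the proofs. The censoring law (5) is a Marshall–Olkin transform [11]. Comparing truncated second moments is the standard test for the $3$-convex order [12], and truncation is the usual device for interpolating between $L^2$ and $L^\infty$ [13]. For $\eta=1$, the formulas in Theorem 2 are reparametrizations of the integral representation of $f$-divergences in [14].

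### B. Contributions

Theorems 1 and 2 answer the question above for every $f\in\mathcal F^\uparrow\cup\mathcal F^\downarrow$. The optimal channel depends on $f$ only through its class, and on $P$ only through the ordering of the likelihood ratios.

Theorems 3 and 4 then optimize over $P$ for subclasses that contain all Alpha divergences and the family (2). The resulting bounds are attained for every $Q$ and $\eta$. Hence no bound in terms of the input distribution and the maximal correlation can improve them.

Theorem 5 gives the best constant in $\mu_f\le C\mu_{\chi^2}$ that holds on all finite alphabets, for each $f\in\mathcal F^\uparrow$ with $f''(1)>0$. An example shows that the assumptions of Proposition 1 alone do not guarantee a finite constant.

### C. Paper Organization

Section II states the main results, Section III illustrates them, and Section IV gives applications. The theorems of Section II are proved in the appendices.

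## II. Main Results on $f$-Divergences

### A. Extremal channels

**Definition 3.** For $\eta\in(0,1]$ and $0\le j\le n$, let
$$F_j:=\sum_{x\le j}Q(x),\qquad H_j:=\eta+(1-\eta)F_j,\qquad G_j:=F_j/H_j.\tag{5}$$
Let $S$ be independent of the input, with $\mathbb P[S\le j]=G_j$. On input $x$, the channel $W_\eta^{\min}$ outputs $x$ with probability $\eta$, and otherwise outputs $\min\{x,S\}$. The channel $W_\eta^{\max}$ is defined in the same way after reversing the order of the alphabet.

**Theorem 1.** Label the symbols so that $\ell_1\le\dots\le\ell_n$, and let $\eta\in(0,1]$.

a) Both $W^{\min}_\eta$ and $W^{\max}_\eta$ satisfy (1) with equality for every $h$.

b) For every $W\in\mathcal W_\eta(Q)$,
$$D_f(PW\|QW)\le\begin{cases}D_f(PW^{\min}_\eta\|QW^{\min}_\eta),&f\in\mathcal F^\uparrow,\\[2pt] D_f(PW^{\max}_\eta\|QW^{\max}_\eta),&f\in\mathcal F^\downarrow.\end{cases}$$

c) Conversely, let $f$ be convex and three times continuously differentiable, with $f(1)=0$. If $W^{\min}_\eta$ is optimal in $\mathcal W_\eta(Q)$ for all $\eta$ and all fully supported ternary pairs, then $f\in\mathcal F^\uparrow$. The same holds with $W_\eta^{\max}$ and $\mathcal F^\downarrow$.

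*Proof.* See Appendix A. ∎

For $0<m<1<s$, define $A(m)$ and $B(s)$ as the unique solutions of
$$\sum_x\min\{P(x),A(m)Q(x)\}=m,\qquad\sum_x\max\{P(x),B(s)Q(x)\}=s.$$

**Theorem 2.** Let $D_f(P\|Q)<\infty$ and $\eta\in(0,1]$. If $f\in\mathcal F^\downarrow$, then
$$\max_{W\in\mathcal W_\eta(Q)}D_f(PW\|QW)=\int_0^1\Bigl[f'\bigl(\eta A(m)+(1-\eta)m\bigr)-f'(m)\Bigr]dm.\tag{6}$$
If $f\in\mathcal F^\uparrow$, then
$$\max_{W\in\mathcal W_\eta(Q)}D_f(PW\|QW)=\int_1^\infty\Bigl[f'(s)-f'\bigl(\eta B(s)+(1-\eta)s\bigr)\Bigr]ds.\tag{7}$$
For $\eta=1$, both integrals equal $D_f(P\|Q)$.

*Proof.* See Appendix B. ∎

### B. The exact range of the contraction coefficient

Let
$$M_f(Q,\eta):=\sup_{W\in\mathcal W_\eta(Q)}\mu_f(Q,W),\qquad\eta\in(0,1].$$

**Theorem 3.**

a) Let $0<\alpha\le2$, $P\ne Q$ and $\xi:=\max_x\ell_x$. For every $W\in\mathcal W_\eta(Q)$,
$$D_{u_\alpha}(PW\|QW)\le\frac{u_\alpha'(1-\eta+\eta\xi)}{u'_\alpha(\xi)}\,D_{u_\alpha}(P\|Q).\tag{8}$$
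Moreover,
$$M_{u_\alpha}(Q,\eta)=\frac{(1-\eta+\eta/q)^{\alpha-1}-1}{q^{1-\alpha}-1}\quad(\alpha\neq1),\qquad M_{u_1}(Q,\eta)=\frac{\log(1-\eta+\eta/q)}{\log(1/q)}.\tag{9}$$

b) If $f\in\mathcal F^\downarrow$ and $f(0)=\infty$, which includes $u_\alpha$ for all $\alpha\le0$, then
$$M_f(Q,\eta)=\frac{\eta}{q+\eta(1-q)}.\tag{10}$$

In both cases, the supremum is attained by $W_\eta^{\max}$ when a least likely symbol is placed last.

*Proof.* See Appendix C. ∎

**Remark 1.** The upper bound on $M_{u_1}$ in (9) can also be deduced from [8, Theorem 1]. That theorem bounds $\mu_{u_1}$ by the contraction coefficient of $\log(1+\chi^2)$, and one then uses $\chi^2(P\|Q)\le1/q-1$. This particular inequality is therefore not claimed as new. That argument does not give the pair-dependent results (6) and (8), or (9) for $\alpha\notin\{1,2\}$.

**Theorem 4.** Let $f\in\mathcal F^\uparrow$, with $f''$ positive and log-concave on $(0,\infty)$. Then
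$$M_f(Q,\eta)=\frac{q\,f(1-\eta)+\eta(1-q)\,f\bigl(\frac1{1-q}\bigr)}{\bigl(q+\eta(1-q)\bigr)\Bigl(q\,f(0)+(1-q)\,f\bigl(\frac1{1-q}\bigr)\Bigr)}.\tag{11}$$
The supremum is attained by $W_\eta^{\min}$ when a least likely symbol is placed first.

*Proof.* See Appendix D. ∎

Theorem 4 applies to $u_\alpha$ for $\alpha\ge2$. It also applies to every $f_\nu$, since $f_\nu''(t)=2\log(\nu+t)+3$ is positive, increasing and concave.

**Corollary 1.** For $f$ as in Theorem 3 or 4, every $Q$, and every $\eta\in(0,1]$,
$$\{\mu_f(Q,W):\mu_{\chi^2}(Q,W)=\eta\}=[\eta,\,M_f(Q,\eta)].$$

*Proof.* The set lies in this interval because $\mu_f\ge\mu_{\chi^2}$. The channel that erases its input with probability $1-\eta$ multiplies every $f$-divergence by $\eta$. Use it with probability $\lambda$, use the extremal channel otherwise, and reveal the choice. The resulting channel has $\mu_{\chi^2}=\eta$ and $\mu_f=\lambda\eta+(1-\lambda)M_f(Q,\eta)$. ∎

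### C. Bounds that do not depend on the input distribution

**Theorem 5.** Let $f\in\mathcal F^\uparrow$ with $f''(1)>0$, and let $g$ be as in Proposition 1.

a) The least constant $C_f$ such that $\mu_f(Q,W)\le C_f\,\mu_{\chi^2}(Q,W)$ for all $Q$ and $W$, on all finite alphabets, is
$$C_f=\sup_{t>1}\frac{f(t)-f'(1)(t-1)}{(t-1)\bigl(g(t)-g(1)\bigr)}<\infty.\tag{12}$$

b) If $f''$ is also positive and log-concave, then
$$\sup_QM_f(Q,\eta)=\frac{f(1-\eta)+\eta f'(1)}{\eta\,\bigl(f(0)+f'(1)\bigr)},\qquad C_f=\frac{f''(1)}{2\bigl(f(0)+f'(1)\bigr)}.\tag{13}$$

*Proof.* See Appendix E. ∎

Thus, under the assumptions of Item b), the supremum in (3) can be replaced by the limit of its argument at $t=1$.

## III. Illustration of the Main Results and Implications

### A. Alpha divergences

For $\alpha\ge2$ and $\eta=\mu_{\chi^2}(Q,W)>0$, (13) gives
$$\eta\le\mu_{u_\alpha}(Q,W)\le\frac{(1-\eta)^\alpha-1+\alpha\eta}{(\alpha-1)\eta}\le\min\Bigl\{\frac{\alpha\eta}2,\ 1-\frac{1-\eta}{\alpha-1}\Bigr\}.$$
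The second entry of the minimum follows from $(1-\eta)^\alpha\le(1-\eta)^2$. The constants $\alpha/2$ and $1/(\alpha-1)$ are optimal, as seen by letting $\eta\to0$ and $\eta\to1$.

For the relative entropy, let $Q$ be uniform on 100 symbols and $\eta=0.01$. The bound $\eta/q$ equals $1$, and (4) gives $0.789$. The exact maximum in (9) is $0.149$.

### B. The family (2) and product channels

For the family (2),
$$C_{f_\nu}=\frac{\log(1+\nu)+\frac32}{1+\nu+\log(1+\nu)-\nu^2\log(1+1/\nu)}.$$
Its values at $\nu=\mathrm e^{-3/2}$, $1$ and $10$ are approximately $1.270$, $1.097$ and $1.008$.

Maximal correlation tensorizes [15]. Hence, for every $f$ in Theorem 5 and every blocklength $N$,
$$\max_i\mu_{\chi^2}(Q_i,W_i)\le\mu_f\Bigl(\prod_{i=1}^NQ_i,\prod_{i=1}^NW_i\Bigr)\le C_f\max_i\mu_{\chi^2}(Q_i,W_i).$$

Consider $N$ uses of a binary symmetric channel with crossover probability $0.11$ and uniform inputs, as in [1, Section III-A]. Here $\eta=0.6084$, and the upper bounds on $\mu_{f_1}$ are as follows.

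| $N$ | Bound (3) | Bound (11) |
|---|---|---|
| 1 | 0.713 | 0.629 |
| 10 | 2.116 | 0.634 |
| 100 | 21.09 | 0.634 |

By (13), $0.6084\le\mu_{f_1}<0.634$ for every $N$.

### C. Convexity of $g$ does not suffice

Let $f(t)=(t-1)^2+\sum_{k\ge2}c_k\,t(t-k)_+$ with $c_k>0$, where $v_+:=\max\{v,0\}$. This function satisfies the assumptions of Proposition 1.

For $k\ge2$, take likelihood ratios $(0,k,k+1)$ and $Q=(1-p-p/k^2,\,p,\,p/k^2)$, where $p$ is determined by $\mathbb EL=1$. Let $W$ have a binary output, with $\pi(x):=W(1|x)$ equal to $(0,1/k,1)$. Then
$$\mu_{\chi^2}(Q,W)=\frac{\operatorname{Var}\pi(X)}{\mathbb E\pi(X)\,(1-\mathbb E\pi(X))}\le\frac4k.$$
The output divergence is at least $c_kk\,\mathbb E[(L-k)\pi(X)]=c_kp/k$. The input divergence is $c_k(k+1)p/k^2+R_k$, where $R_k$ depends only on $k$ and $c_2,\dots,c_{k-1}$.

Choose the $c_k$ successively so that $c_kp/k^2\ge R_k$. Then $\mu_f\ge k/(k+2)$. For this single $f$, therefore, $\mu_f\to1$ while $\mu_{\chi^2}\to0$.

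## IV. Applications in Information Theory and Statistics

### A. Channels that output a list

A $2$-design on $\mathcal X$ is a non-empty collection of $k$-element blocks, $1<k<n$, such that every pair of symbols lies in the same number of blocks. Every symbol then also lies in the same number of blocks. Let $W$ output a uniformly chosen block containing its input, and let $U_n$ be uniform on $\mathcal X$.

**Theorem 6.** For every $2$-design and every $0<\alpha\le2$,
$$\mu_{u_\alpha}(U_n,W)=u_\alpha'(n/k)\big/u'_\alpha(n).$$

*Proof.* Under $U_n$, the input is uniform on the output block. Applying $W$ and then resampling the input given the output is a kernel with diagonal entries $1/k$ and off-diagonal entries $(k-1)/(k(n-1))$. Its eigenvalue on mean-zero functions is $\mu_{\chi^2}=(n/k-1)/(n-1)$, so (9) gives the upper bound. A point mass attains it, since then $L\in\{0,n\}$ and $V\in\{0,n/k\}$. ∎

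For $\alpha=1$ and the design of all $k$-subsets, this value is due to Bristiel and Caputo [16, Theorem 1.1]. The case $\alpha=1$ for general designs can also be reached through Remark 1.

### B. Hypothesis testing under a correlation constraint

Independent samples are drawn from one of two fully supported distributions $P$ and $Q$. Each sample is released independently through the same channel $W\in\mathcal W_\eta(Q)$. By (1), under $Q$ a released symbol explains at most a fraction $\eta$ of the variance of any function of its sample.

**Theorem 7.** With the labeling of Theorem 1, $W_\eta^{\max}$ simultaneously maximizes both Stein exponents and the Chernoff exponent. In particular,
$$\max_{W\in\mathcal W_\eta(Q)}D(PW\|QW)=\int_0^1\log\Bigl(1-\eta+\eta\,\frac{A(m)}m\Bigr)dm\ \ge\ \log\bigl(1-\eta+\eta\,\mathrm e^{D(P\|Q)}\bigr).$$

*Proof.* The Stein exponents are $D_{u_1}$ and $D_{u_0}$ of the output pair, and the Chernoff exponent is $\sup_{0<\alpha<1}-\log\bigl(1-\alpha(1-\alpha)D_{u_\alpha}\bigr)$ [17, Chapter 11]. Theorem 1 applies to all these orders, and (6) gives the integral. The inequality is Jensen's inequality for the convex function $v\mapsto\log(1-\eta+\eta \mathrm e^v)$, since $\int_0^1\log(A(m)/m)\,dm=D(P\|Q)$. ∎

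The constraint thus costs at most $\log(1/\eta)$ nats of this exponent, however large $D(P\|Q)$ is. The erasure channel with the same maximal correlation loses $(1-\eta)D(P\|Q)$.

## Appendix A: Proof of Theorem 1

We treat $W_\eta^{\min}$ and denote its output by $Y^*$. The arguments for Items a) and b) apply to any non-decreasing real sequence $(\ell_x)$. Their counterparts for $W_\eta^{\max}$ follow by reversing the alphabet and replacing $L$ by $-L$ and $f(t)$ by $f(-t)$.

*Item a).* By (5),
$$\mathbb P[Y^*>j]=(1-F_j)\bigl(1-(1-\eta)G_j\bigr)=\frac{\eta(1-F_j)}{H_j}=1-G_j,$$
so $Y^*$ has the same law as $S$. For $i>j$, we have $\mathbb P[X=i,Y^*=j]=(1-\eta)Q(i)\,\mathbb P[S=j]$. Since $X\ge Y^*$, it follows that
$$\mathbb P[X=i\,|\,Y^*=j]=\begin{cases}0,&i<j,\\H_j,&i=j,\\(1-\eta)Q(i),&i>j.\end{cases}\tag{14}$$
Consequently, $\mathbb E[1\{X\le i\}|Y^*]=H_i\,1\{Y^*\le i\}$. For $i\le k$, the covariance of two such conditional expectations is
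$$H_iH_k\,G_i(1-G_k)=\eta F_i(1-F_k)=\eta\operatorname{Cov}\bigl(1\{X\le i\},1\{X\le k\}\bigr).$$
These indicators span all functions on $\mathcal X$, which proves Item a).

*Item b).* Define
$$\tau(b):=\eta b+(1-\eta)\,\mathbb E\max\{L,b\},$$
which is an increasing bijection of $\mathbb R$. By (14), given $Y^*=j$, the input equals $j$ with probability $\eta$, and otherwise is the maximum of $j$ and an independent sample from $Q$. Since $(\ell_x)$ is non-decreasing, $V^*:=\mathbb E[L|Y^*]=\tau(\ell_{Y^*})$, and
$$\mathbb E[\max\{L,b\}\,|\,Y^*]=\tau\bigl(\max\{\ell_{Y^*},b\}\bigr)=\max\{V^*,\tau(b)\}.\tag{15}$$

Fix $\gamma\in\mathbb R$, and let $Z:=\max\{L,\tau^{-1}(\gamma)\}-\gamma$. For any $W\in\mathcal W_\eta(Q)$, we have $V-\gamma\le\mathbb E[Z|Y]$. Using (1), Item a) and (15), in this order,
$$\begin{aligned}\mathbb E(V-\gamma)_+^2&\le\mathbb E\bigl[\mathbb E[Z|Y]^2\bigr]\le(\mathbb EZ)^2+\eta\operatorname{Var}Z\\&=\mathbb E\bigl[\mathbb E[Z|Y^*]^2\bigr]=\mathbb E(V^*-\gamma)_+^2.\end{aligned}\tag{16}$$

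Suppose first that $P$ is fully supported. On $[\ell_1,\ell_n]$, Taylor's formula gives
$$f(t)=f(\ell_1)+f'(\ell_1)(t-\ell_1)+\tfrac12f''(\ell_1)(t-\ell_1)_+^2+\tfrac12\int_{\ell_1}^{\ell_n}(t-\gamma)^2_+\,df''(\gamma).$$
For $f\in\mathcal F^\uparrow$, both $f''(\ell_1)$ and the measure $df''$ are non-negative. The variables $V$ and $V^*$ take values in $[\ell_1,\ell_n]$ and have equal means, so (16) gives $\mathbb Ef(V)\le\mathbb Ef(V^*)$. For general $P$, apply this argument to $f(\cdot+\varepsilon)$ and let $\varepsilon\downarrow0$ in the resulting finite sums.

*Item c).* Fix $t>0$ with $t\ne1$. Take a fully supported ternary pair $(P_0,Q)$ in which two symbols have equal $Q$-mass and likelihood ratio $t$. These symbols are adjacent in the ordering, say $j$ and $j+1$. Let $h(j)=-1$, $h(j+1)=1$, and $h=0$ at the third symbol. Set $P_\delta:=P_0+\delta hQ$. For small $\delta>0$, the labeling is still ordered for $P_\delta$.

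Let $\Phi(\delta):=D_f(P_\delta W^{\min}_\eta\|QW^{\min}_\eta)$. Swapping $j$ and $j+1$ before applying $W_\eta^{\min}$ gives another channel in $\mathcal W_\eta(Q)$, whose output divergence is $\Phi(-\delta)$. Optimality therefore implies $\Phi(\delta)\ge\Phi(-\delta)$.

By (14), the mean-zero variable $U:=\mathbb E[h(X)|Y^*]$ equals $-H_{j-1}$ at $j$, equals $H_{j+1}$ at $j+1$, and vanishes at the third symbol. For $\eta<1$, we have $H_{j+1}>H_{j-1}>0$, so $\mathbb EU^3>0$. With $\tau$ computed for $P_0$,
$$\Phi(\delta)-\Phi(-\delta)=\tfrac13f'''(\tau(t))\,\delta^3\,\mathbb EU^3+o(\delta^3).$$
Thus $f'''(\tau(t))\ge0$. Letting $\eta\to1$ gives $f'''(t)\ge0$, and continuity covers $t=1$. For $W_\eta^{\max}$, the sign of $\mathbb EU^3$ is reversed. ∎

## Appendix B: Proof of Theorem 2

Let $Z\ge0$ be finitely valued, with $\mathbb EZ=1$ and $\mathbb Ef(Z)<\infty$. Let $z_0$ and $z_1$ be its least and greatest values. Let $A_Z$ and $B_Z$ be the inverses of $a\mapsto\mathbb E\min\{Z,a\}$ and $b\mapsto\mathbb E\max\{Z,b\}$, defined on $(0,1)$ and $(1,\infty)$, respectively. A change of variables gives
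$$\int_{z_0}^1f'(A_Z(m))\,dm=\int_{z_0}^{z_1}f'(a)\,\mathbb P[Z>a]\,da=\mathbb Ef(Z)-f(z_0),$$
$$\int_1^{z_1}f'(B_Z(s))\,ds=\int_{z_0}^{z_1}f'(b)\,\mathbb P[Z\le b]\,db=f(z_1)-\mathbb Ef(Z).$$
Since $A_Z(m)=m$ for $m\le z_0$ and $B_Z(s)=s$ for $s\ge z_1$,
$$\mathbb Ef(Z)=\int_0^1\bigl[f'(A_Z(m))-f'(m)\bigr]dm=\int_1^\infty\bigl[f'(s)-f'(B_Z(s))\bigr]ds.\tag{17}$$

Taking expectations in (15) with $b=B(s)$ yields
$$B_{V^*}(s)=\tau(B(s))=\eta B(s)+(1-\eta)s.$$
Likewise, the output likelihood ratio $V_*$ of $W_\eta^{\max}$ satisfies $A_{V_*}(m)=\eta A(m)+(1-\eta)m$. Theorem 1 and (17) now give (6) and (7). ∎

## Appendix C: Proof of Theorem 3

*Item a).* Let $r(m):=A(m)/m$. For $0\le a\le\xi$, concavity gives $a/\xi\le\mathbb E\min\{L,a\}\le a$, so $1\le r(m)\le\xi$. Since $u_\alpha'(rm)-u_\alpha'(m)=m^{\alpha-1}u'_\alpha(r)$, the right side of (6) equals
$$\int_0^1m^{\alpha-1}\,u_\alpha'\bigl(1-\eta+\eta\,r(m)\bigr)\,dm.$$
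For $r>1$,
$$\frac{u_\alpha'(1-\eta+\eta r)}{u_\alpha'(r)}=\frac{\int_1^r\eta(1-\eta+\eta v)^{\alpha-2}\,dv}{\int_1^rv^{\alpha-2}\,dv}.$$
This is non-decreasing in $r$, because the ratio of the integrands is non-decreasing in $v$ when $\alpha\le2$. Bounding it by its value at $\xi$ proves (8).

Since $\xi\le1/q$, the upper bounds in (9) follow. If $Q(n)=q$ and $P$ is the point mass at $n$, then $r(m)\equiv1/q$, and $W_\eta^{\max}$ gives equality.

*Item b).* With probability $1-\theta$, where $\theta:=\eta/(\eta+(1-\eta)Q(n))$, the channel $W_\eta^{\max}$ outputs $n$ regardless of its input. By joint convexity and data processing, it multiplies $D_f$ by at most $\theta$. Since $Q(n)\ge q$, Theorem 1 gives the upper bound in (10).

For attainment, let $Q(n)=q$ and $P_\varepsilon:=(1-\varepsilon)\delta_n+\varepsilon Q$, where $\delta_n$ is the point mass at $n$. Under $W_\eta^{\max}$, the event $\{Y<n\}$ has probability $\theta(1-q)$, and $V=\varepsilon$ on it. Elsewhere, $V\in[1,1/q]$. The input and output divergences are therefore $(1-q)f(\varepsilon)+O(1)$ and $\theta(1-q)f(\varepsilon)+O(1)$. Their ratio tends to $\theta$ as $\varepsilon\downarrow0$. ∎

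## Appendix D: Proof of Theorem 4

### A. Notation

In this subsection, $f$ is any member of $\mathcal F^\uparrow$. Write $w:=f''$, extended continuously to $0$. For $u\ge-1$, let
$$z(u):=\int_0^1(1-v)\,w(1+uv)\,dv,\qquad\psi(u):=u\,z(u).$$
Then $z$ is non-decreasing, $u^2z(u)=f(1+u)-f'(1)u$, and $\psi'(u)=\int_0^1v\,w(1+uv)\,dv$.

For $P\ne Q$, let $y(s):=s-B(s)$, extended continuously to $s=1$. Then $y(1)=1-\ell_1\in(0,1]$, $y(s)=0$ for $s\ge\ell_n$, and $y'(s)=1-1/\mathbb P[L\le B(s)]$ except at finitely many points. Hence $y$ is convex and piecewise linear. On $(1,\ell_n)$, its slopes lie in $[-1/\beta,0)$, where $\beta:=q/(1-q)$. Put
$$I(y):=\int_1^\infty\bigl[f'(s)-f'(s-y(s))\bigr]ds.$$
By Theorem 2, the input divergence is $I(y)$, and the largest output divergence is $I(\eta y)$.

A likelihood ratio with the two values $1-c$ and $1+b$ corresponds to $y_{b,c}(s):=c\,(1-(s-1)/b)_+$. Therefore,
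$$I(y_{b,c})=\frac{b\,f(1-c)+c\,f(1+b)}{b+c}=bc\,\frac{\psi(b)-\psi(-c)}{b+c}.\tag{18}$$

### B. Reduction to two values

Assume now that $w$ is positive and log-concave, and let $\Theta(b,c):=I(y_{b,\eta c})/I(y_{b,c})$. We show that $\theta:=I(\eta y)/I(y)$ satisfies
$$\theta\le\Theta(b,c)\quad\text{for some }c\in(0,1]\text{ and }b\ge\beta c.\tag{19}$$

For $s>1$ and $0\le v\le1$, define
$$r(s,v):=\frac{\eta\,w(s-\eta v)}{w(s-v)}\ge\eta.$$
The function $\omega:=\log w$ is concave and non-decreasing. Thus $r$ is non-increasing in $s$. It is non-decreasing in $v$, because $\partial_v\log r=\omega'(s-v)-\eta\,\omega'(s-\eta v)\ge0$ almost everywhere. The ratio $\theta$ is the average of $r$, with weight $w(s-v)$, over the region $\{s>1,\ 0\le v\le y(s)\}$.

If $\theta=\eta$, then (19) holds for any admissible $b$ and $c$. Suppose that $\theta>\eta$. The continuous function $s\mapsto r(s,y(s))$ equals $\eta$ at $\ell_n$. It is at least $\theta$ somewhere, since otherwise $r<\theta$ throughout the region. Hence $r(s_0,y(s_0))=\theta$ for some $s_0\in(1,\ell_n)$.

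Let $y_{b,c}$ be the positive part of the affine function that agrees with $y$ at $1$ and $s_0$. The slope bound gives $b\ge\beta c$. By convexity, $y_{b,c}\ge y$ on $[1,s_0]$ and $y_{b,c}\le y$ on $[s_0,\infty)$.

Replacing $y$ by $y_{b,c}$ adds only points with $s\le s_0$ and $v\ge y(s_0)$, where $r\ge\theta$. It removes only points with $s\ge s_0$ and $v\le y(s_0)$, where $r\le\theta$. The new weighted average is thus at least $\theta$, which proves (19).

### C. Optimization over the two values

We use two classical results.

- *Ball's theorem* ([18]; see [19, Section 2.5] for functions that are not even). If $\varphi\colon\mathbb R^2\to[0,\infty)$ is log-concave, integrable and positive near the origin, then $x\mapsto\bigl(\int_0^\infty v\,\varphi(vx)\,dv\bigr)^{-1/2}$ is convex.
- *Prékopa's theorem* [20]. A marginal of a log-concave function is log-concave.

*The function $\Theta$ is non-increasing in $b$.* Apply Ball's theorem to
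$$\varphi(x_1,x_2)=w(1+x_1)\,1\{-1<x_1<T,\ |x_2|\le1\}$$
along the line $x=(u,1)$, with $T>0$ arbitrary. It shows that $k:=(\psi')^{-1/2}$ is convex on $[-1,\infty)$. Hence, for $-1\le u<b$,
$$\frac{\psi(b)-\psi(u)}{b-u}\ge\int_0^1\frac{dt}{\bigl((1-t)k(u)+t\,k(b)\bigr)^2}=\sqrt{\psi'(u)\psi'(b)}.$$
Let $\Lambda(u,b)$ be the logarithm of the left side. Then
$$\partial_u\partial_b\Lambda=\frac{\psi'(u)\psi'(b)}{(\psi(b)-\psi(u))^2}-\frac1{(b-u)^2}\le0.$$
By (18), $\log\Theta(b,c)=\log\eta+\Lambda(-\eta c,b)-\Lambda(-c,b)$, which is therefore non-increasing in $b$.

*The function $c\mapsto\Theta(\beta c,c)$ is non-decreasing on $(0,1]$.* By (18),
$$\Theta(\beta c,c)=\frac{\eta(\beta+1)}{\beta+\eta}\cdot\frac{J+K}{J+1},\qquad J:=\frac{\beta\,z(\beta c)}{z(-c)},\quad K:=\frac{\eta\,z(-\eta c)}{z(-c)}.$$
Here $K=\psi(-\eta c)/\psi(-c)\le1$, so $(J+K)/(J+1)$ is non-decreasing in both $J$ and $K$. The quantity $J$ is non-decreasing in $c$ because $z$ is non-decreasing. For $x\le0$,
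$$z(-\mathrm e^x)=\int_{-\infty}^0(1-\mathrm e^t)\,\mathrm e^t\,w(1-\mathrm e^{x+t})\,dt.$$
The integrand is jointly log-concave in $(x,t)$, since $\omega$ is concave and non-decreasing. By Prékopa's theorem, $\zeta(x):=\log z(-\mathrm e^x)$ is concave. Therefore,
$$\log K=\log\eta+\zeta(\log c+\log\eta)-\zeta(\log c)$$
is non-decreasing in $c$.

These two properties and (19) give $\theta\le\Theta(\beta,1)$, which is the right side of (11) by (18). For equality, let $Q(1)=q$, and let $P$ be $Q$ conditioned on $\{2,\dots,n\}$. Then $y=y_{\beta,1}$. ∎

## Appendix E: Proof of Theorem 5

We use the notation of Appendix D-A. Since $f''(1)>0$, we have $z(-1)=f(0)+f'(1)>0$. If $\mu_{\chi^2}=0$, then $X$ and $Y$ are independent and $\mu_f=0$, so assume $\eta:=\mu_{\chi^2}>0$.

*Item a).* By (18), $I(y_{b,1})=g(1+b)-g(1)$. Hence the supremum in (12) is
$$C:=\sup_{b>0}\frac{\psi(b)}{I(y_{b,1})}=\sup_{b>0}\frac{(1+b)\,z(b)}{b\,z(b)+z(-1)}.$$
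The last ratio is continuous on $[0,\infty)$ and is at most $1+1/b$, so $C<\infty$.

The function $y$ is convex, piecewise linear and eventually zero. It is therefore a finite sum $\sum_k\lambda_k\,y_{b_k,1}$, with $\lambda_k\ge0$ and $\sum_k\lambda_k=y(1)\le1$. Since $f'$ is convex, $I$ is concave on such functions, and $I(0)=0$. Thus
$$I(y)\ge\sum_k\lambda_kI(y_{b_k,1}).$$
Since $w$ is non-decreasing,
$$I(\eta y)\le\eta\int_1^\infty w(s)\,y(s)\,ds=\eta\sum_k\lambda_k\psi(b_k)\le\eta\,C\,I(y).$$
This proves $C_f\le C$.

Conversely, apply $W_\eta^{\min}$ to the binary pair with likelihood ratios $0$ and $1+b$. By (18),
$$C_f\ge\frac{I(y_{b,\eta})}{\eta\,I(y_{b,1})}\longrightarrow\frac{\psi(b)}{I(y_{b,1})}\qquad(\eta\downarrow0).$$
Taking the supremum over $b$ gives $C_f=C$.

*Item b).* By Appendix D, $M_f(Q,\eta)=\Theta(\beta,1)$, and this is non-increasing in $\beta=q/(1-q)$. Its limit as $q\downarrow0$ is $\eta\,z(-\eta)/z(-1)$, which is the first formula in (13). After division by $\eta$, its supremum over $\eta\in(0,1]$ is $z(0)/z(-1)$, which is the second. ∎

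## References

[1] I. Sason, "On data-processing and majorization inequalities for $f$-divergences with applications," *Entropy*, vol. 21, no. 10, paper 1022, 2019; arXiv:1911.02436.

[2] M. Raginsky, "Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[3] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, Springer, 2017.

[4] A. Makur and L. Zheng, "Linear bounds between contraction coefficients for $f$-divergences," arXiv:1510.01844.

[5] I. George, A. Zheng and A. Bansal, "Divergence inequalities with applications in ergodic theory," arXiv:2411.17241.

[6] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Ann. Appl. Probab.*, vol. 6, 1996.

[7] L. Miclo, "Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies," *Séminaire de Probabilités XXXI*, 1997.

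[8] A. Vandenbroucque, A. R. Esposito and M. Gastpar, "Contraction of Rényi divergences for discrete channels," arXiv:2609.34570.

[9] S. Asoodeh, F. Alajaji and T. Linder, "On maximal correlation, mutual information and data privacy," arXiv:1510.02330.

[10] P. Kairouz, S. Oh and P. Viswanath, "Extremal mechanisms for local differential privacy," *J. Mach. Learn. Res.*, vol. 17, 2016.

[11] A. W. Marshall and I. Olkin, "A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families," *Biometrika*, vol. 84, 1997.

[12] M. Denuit, C. Lefèvre and M. Shaked, "The $s$-convex orders among real random variables, with applications," *Math. Inequal. Appl.*, vol. 1, 1998.

[13] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

[14] F. Liese and I. Vajda, "On divergences and informations in statistics and information theory," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

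[15] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[16] A. Bristiel and P. Caputo, "Entropy inequalities for random walks and permutations," arXiv:2109.06009.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[18] K. Ball, "Logarithmically concave functions and sections of convex sets in $\mathbb R^n$," *Studia Math.*, vol. 88, 1988.

[19] S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*, American Mathematical Society, 2014.

[20] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.
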